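\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Many Hiding Strategies Does the Search and Pursuit Game Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the search and pursuit game of Gal and Casas, one of two fixed hiding strategies is optimal whatever the searcher's budget. Alpern and Lee gave each location its own search time, and conjectured that two strategies still suffice when the locations are of two types. We disprove this and find how many strategies are needed, in the worst case, to cover all budgets. With $n$ locations the number is exactly $n+1$ for two types, is of order $n^d$ for any fixed number $d\geq 3$ of types, and lies between $\Omega(2^n/n^{5/2})$ and $2^n$ in general. If the hider accepts a capture probability of $1+\eps$ times the value, then $O(\eps^{-1}\log \eps^{-1})$ strategies suffice as $\eps\to0$, for any number of locations. This order is best possible, even with equal capture probabilities and search times arbitrarily close to equal.
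\end{abstract}

\section{Introduction}

A prey animal can protect itself by being hard to find or by being hard to catch. Gal and Casas (2014) put both defences into one zero-sum game. A hider picks one of $n$ locations and a searcher inspects $k$ of them. A hider found at location $i$ is caught with probability $p_i$. The solution has only two forms. For small $k$ the hider uses probabilities proportional to $1/p_i$, and for large $k$ he goes where $p_i$ is least. Neither distribution involves $k$. So a prey with a \textit{repertoire} of two behaviours can respond optimally to a predator of any strength.

Alpern and Lee (2018) studied the game in which location $i$ takes time $t_i$ to inspect and $k$ is a time budget. For locations of two types they derived a hiding strategy for small budgets which again does not involve $k$. They conjectured that it stays optimal up to a threshold, beyond which the hider uses the type with the lower capture probability. We ask how far any description of this kind can be carried. Given the locations, how many hiding strategies are needed so that every budget is answered by one of them?

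The first part of the paper concerns exact optimality. The conjecture fails whenever the type that is quicker to search has the lower capture probability (Proposition \ref{conj}). The largest repertoire that $n$ locations can require is as follows.
\begin{center}
\begin{tabular}{lll}
Locations & Strategies required & \\ \hline
equal search times & $2$ & Gal and Casas\\
two types & $n+1$ & Theorem \ref{two}\\
$d$ types, $d\geq3$ fixed & $\Theta(n^d)$ & Theorem \ref{dtypes}\\
unrestricted & between $\Omega(2^n/n^{5/2})$ and $2^n$ & Theorem \ref{exp}
\end{tabular}
\end{center}
The last two upper bounds come from solving the game separately for every budget. Thus for a fixed number $d\geq3$ of types, no list of solutions improves on this by more than a constant factor in the worst case.

The second part allows the hider a relative error $\eps$. The size of the repertoire is then bounded independently of $n$, $t$ and $p$, and its worst-case order is exactly $\eps^{-1}\log\eps^{-1}$ (Theorems \ref{upper} and \ref{lower}). Equivalently, the best factor that a well chosen set of $m$ strategies can always guarantee is $1+\Theta((\log m)/m)$ as $m\to\infty$. The lower bound, which is our main result, holds for an arbitrarily small perturbation of a Gal--Casas game.

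\section{Literature Review}

The closest work is that of Gal and Casas (2014) and Alpern and Lee (2018), described above. The game with search times also appears in Hellerstein, Lidbetter and Pirutinsky (2019), who give a fully polynomial approximation scheme for one given budget. Lin and Singham (2016) study a related game in which the searcher's deadline is unknown. We know of no earlier lower bound on the number of hiding strategies needed as the budget varies.

Our repertoires are \textit{portfolios} in the sense of Gupta, Moondra and Singh (2023), who study families of symmetric norms. The device of keeping one solution for each factor $1+\eps$ is standard. See Goel and Meyerson (2006) and, for parametric linear programs, Nemesch, Ruzika, Thielen and Wittmann (2026). Murty (1980) showed that a parametric linear program can have exponentially many breakpoints. The lower bounds in this literature are for other families of problems and do not apply to our game, where the parameter is the capacity of a single knapsack.

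When all $p_i=1$, the optimal hiding strategies form the least core of the weighted voting game with weights $t_i$ and quota $\sum t_i-k$. Kurz, Napel and Nohn (2014) show that the nucleolus of such a game is nearly proportional to the weights when these are small relative to the quota and its complement. Tanaka and Matsui (2021) test exact proportionality of least core vectors experimentally.

Several of our tools are borrowed. The inequality behind Proposition \ref{conj} is a residual capacity inequality of the kind found by Magnanti, Mirchandani and Vachani (1993). Theorem \ref{dtypes} uses a graded lexicographic order, whose polytopes were studied by Gupte and Poznanovi\'c (2018). The second moment method for random subset sums goes back to Karmarkar, Karp, Lueker and Odlyzko (1986). The weights in Section \ref{lowersec} are modelled on the dual feasible functions that Lueker (1983) introduced for bin packing.

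\section{Repertoires of Optimal Strategies}

A \textit{terrain} consists of $n$ locations with search times $t_i>0$ and capture probabilities $p_i\in(0,1]$. Both players know the terrain and the budget $k\geq0$. The searcher chooses a set $A$ which is \textit{feasible}, meaning that $T(A)=\sum_{i\in A}t_i\leq k$. The hider chooses a location $i$. The payoff to the maximizing searcher is $p_i$ if $i\in A$, and $0$ otherwise. For a hiding distribution $h$ write
\[
U(h,k)=\max_{T(A)\leq k}\ \sum_{i\in A}h_ip_i ,
\]
so that the value of the game is $V(k)=\min_hU(h,k)$.

\begin{definition}
Let $\eps\geq0$. A distribution $h$ is $\eps$-optimal at $k$ if $U(h,k)\leq(1+\eps)V(k)$. An $\eps$-repertoire is a set of distributions containing an $\eps$-optimal one for every $k\geq0$. The least size of an $\eps$-repertoire for the terrain is denoted by $R_\eps$.
\end{definition}

The game changes only when $k$ reaches one of the numbers $T(A)$. So $R_0$ is at most the number of distinct values of $T(A)$, and in particular $R_0\leq2^n$.

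Locations have the same \textit{type} if they have the same search time and capture probability. Suppose there are $n_l$ locations of type $l$, for $l=1,\dots,d$, and index $t$ and $p$ by type. The \textit{count vector} $x$ of a set lists how many locations of each type it contains. Put $D=(n_1/p_1,\dots,n_d/p_d)$. For a nonzero vector $y\geq0$, let $h^y$ give each location of type $l$ the probability $y_l/(p_l\;y\cdot D)$. We use linear programming duality in the following form.

\begin{lemma}\label{cert}
Suppose $vD$ is a convex combination of feasible count vectors, and $y\cdot x\leq v\,y\cdot D$ for every feasible count vector $x$. Then $V(k)=v$ and $h^y$ is optimal. If the combination consists of $d$ linearly independent vectors with positive coefficients, then every optimal $h$ gives each type the same total probability as $h^y$.
\end{lemma}

\begin{proof}
Let the searcher draw $x$ from the combination and inspect $x_l$ locations of type $l$, chosen uniformly. He captures a hider at any location with probability $v$. Against $h^y$, a set with count vector $x$ earns $y\cdot x/y\cdot D\leq v$. This proves the first claim.

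Let $h$ be optimal, with total probability $H_l$ on type $l$. For each $x$ in the combination, $\sum_lH_lp_lx_l/n_l\leq v$. The weighted average of the left sides is $v$, so equality holds for each $x$. These $d$ independent equations determine $H$.
\end{proof}

\subsection{An example}

Take $t=(1,1,3)$ and $p=(.2,.2,.4)$. The table gives the value and the optimal probability of hiding at a quick location. Its last three columns are cases of Proposition \ref{conj} below.
\begin{center}
\begin{tabular}{l|cccc}
$k$ & $1,2$ & $3$ & $4$ & $\geq5$\\ \hline
probability of a quick location & $0$ & $2/3$ & $4/5$ & $1$\\
value & $0$ & $2/15$ & $4/25$ & $1/5$
\end{tabular}
\end{center}
So these three locations need four strategies. At $k=4$ the searcher can inspect any two locations, and the hider behaves as though the slow one had search time $1$. At $k=3$ he behaves as though it had search time $2$.

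\subsection{The game with two types}

In the two-type model of Alpern and Lee there are $a$ locations with search time $1$ and capture probability $p$, and $b$ locations with integer search time $\tau$ and capture probability $q$. Their Proposition 7 has the hider choose type 1 with probability $aq/(aq+bp\tau)$. Their conjecture implies that, at every budget, either this is optimal or it is optimal to use only the type with the lower capture probability.

\begin{proposition}\label{conj}
Let $a,b\geq1$, $\tau\geq2$ and $p<q$. Put $m=\lceil bp/q\rceil$ and $\hat k=a+\tau m$. For $k\geq\hat k$ the value is $p$ and hiding at type 1 is optimal. For $k=\hat k-\sigma$, where $\sigma=1,\dots,\min(a,\tau)$, the value is $(a+\sigma(m-1))/(a/p+\sigma b/q)$ and every optimal strategy chooses type 1 with probability
\[
\frac{aq}{aq+bp\sigma}.
\]
In particular the conjecture fails at $k=\hat k-1$.
\end{proposition}

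\begin{proof}
Note that $1\leq m\leq b$. For $k\geq\hat k$, a uniformly random set with count vector $(a,m)$ guarantees $\min(p,qm/b)=p$. Hiding at type 1 concedes at most $p$.

Let $k=\hat k-\sigma$ and $y=(1,\sigma)$. The count vectors $(a,m-1)$ and $(a-\sigma,m)$ are feasible, and both have $y\cdot x=a+\sigma(m-1)$. No feasible $(i,j)$ has more. This is clear if $j\leq m-1$, while for $j\geq m$,
\[
i+\sigma j\leq k-(\tau-\sigma)j\leq k-(\tau-\sigma)m=a+\sigma(m-1).
\]
The vector $D$ is proportional to $(a,bp/q)$, and $m-1<bp/q\leq m$. So $D$ lies strictly inside the cone of the two count vectors. Now apply Lemma \ref{cert}.
\end{proof}

This mechanism already gives the worst case for two types, even when the search times are arbitrary real numbers.

\begin{theorem}\label{two}
A terrain with $a$ locations of one type and $b$ of another has $R_0\leq\max(a,b)+2$. For $n\geq2$, the largest value of $R_0$ over two-type terrains with $n$ locations is $n+1$.
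\end{theorem}

\begin{proof}
If $k<\max(t_1,t_2)$, then $h^{(1,0)}$ or $h^{(0,1)}$ concedes nothing. Otherwise the convex hull of the feasible count vectors is a polygon containing $(0,0)$, $(1,0)$ and $(0,1)$, and it is closed downwards in the nonnegative quadrant. The ray through $D$ leaves it at an edge with outer normal $y\geq0$, and $h^y$ is optimal by Lemma \ref{cert}. So it is enough to show that, as $k$ varies, edges of negative slope have at most $\max(a,b)$ directions.

We recall the Stern--Brocot tree (Graham, Knuth and Patashnik (1994), Section 4.5). Each reduced positive fraction $u/w$ occurs once in it, as $(u'+u'')/(w'+w'')$ for two fractions $u''/w''<u'/w'$, where $0/1$ and $1/0$ are allowed. Call $(u''/w'',u'/w')$ the interval of $u/w$. The fraction cuts its interval into the intervals of its two children. Hence the fractions whose intervals contain a given number form a downward path. Along such a path $\max(u,w)$ strictly increases. Indeed the children of $1/1$ are $1/2$ and $2/1$, while $u',u''\geq1$ if $u>w$ and $w',w''\geq1$ if $u<w$.

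Let $x$ and $x+(u,-w)$ be consecutive lattice points of an edge, with $1\leq u\leq a$ and $1\leq w\leq b$. Both are feasible. The point $x+(u',-w')$ is in $[0,a]\times[0,b]$ and lies strictly beyond the edge, so its search time exceeds $k$. Comparing it with the two feasible points gives $t_1u'>t_2w'$ and $t_1u''<t_2w''$. Thus the interval of $u/w$ contains $t_2/t_1$, whatever $k$ is. There are at most $\max(a,b)$ such fractions.

For the lower bound take $a=n-1$, $b=1$, $\tau=n$ and $p<q$. Proposition \ref{conj} gives $n-1$ budgets which force different probabilities in $(0,1)$ for type 1. The budget $1$ forces probability $0$, and the budget $2n-1$ forces probability $1$.
\end{proof}

\subsection{The game with $d\geq3$ types}

Two types can give order $n^2$ different games, yet at most $n+1$ strategies solve them all. This saving disappears with a third type.

\begin{theorem}\label{dtypes}
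For each fixed $d\geq3$, the largest value of $R_0$ over terrains with $n$ locations of $d$ types is $\Theta(n^d)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
There are at most $(n+1)^d$ count vectors, which gives the upper bound.

\textit{The search times.} Let $N=\lfloor n/(2d-2)\rfloor$ be large. Take $N$ locations of each of types 1 and 2, and at least $2N$ of every other type. We describe a count vector by its tail sums $X_l=x_l+\dots+x_d$. These satisfy
\begin{equation}\label{caps}
X_2\geq X_1-N,\qquad X_3\geq X_2-N .
\end{equation}
Put $B=n+1$ and $t_l=B^{d-1}-\sum_{i=2}^lB^{d-i}>0$. The search time of $X$ is $B^{d-1}X_1-\sum_{i\geq2}B^{d-i}X_i$. Suppose the budget is the search time of a count vector with tail sums $c$. Then $X\neq c$ is feasible exactly when the first index $l$ with $X_l\neq c_l$ satisfies either $l=1$ and $X_1<c_1$, or $l\geq2$ and $X_l>c_l$.

Let $\gamma_l=2-l/(d+1)$. Call an integer vector $c$ \textit{admissible} if $|c_l-N\gamma_l|\leq\eta N$ for all $l$, where $0<\eta\leq1/(8d)$ will depend only on $d$. There are $\Omega(n^d)$ admissible vectors. Each satisfies $2N>c_1>\dots>c_d>N$ and $c_l-c_{l+1}\leq N/3$. Hence the following are tail sums of count vectors, and all are feasible at the budget of $c$:
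\begin{align*}
Q^1&=(c_1-1,\ c_1-1-N,\ 0,\dots,0),\\
Q^2&=(c_1,\ c_2+1,\ c_2+1-N,\ 0,\dots,0),\\
Q^l&=(c_1,\dots,c_{l-1},\ c_l+1,\ 0,\dots,0)\qquad(3\leq l<d),\\
Q^d&=c .
\end{align*}

\textit{The capture probabilities.} Each $Q^l/N$ is within $\eta+1/N$, in every coordinate, of $q^l$, where
\begin{gather*}
q^1=(\gamma_1,\gamma_1-1,0,\dots,0),\qquad q^2=(\gamma_1,\gamma_2,\gamma_2-1,0,\dots,0),\\
q^l=(\gamma_1,\dots,\gamma_l,0,\dots,0)\qquad(3\leq l\leq d).
\end{gather*}
The determinant of these vectors is $\gamma_1(1+\gamma_2-\gamma_1)(1+\gamma_3-\gamma_2)\prod_{l\geq4}\gamma_l\neq0$. Let $\xi$ be the vector whose tail sums are $q^1+\dots+q^d$. Its coordinates are positive, so we can choose the $p_l\in(0,1]$ to make $D$ a multiple of $\xi$. Fix $\eta$ small enough. By continuity, for large $N$ and every admissible $c$, the $Q^l$ are linearly independent and $q^1+\dots+q^d$ is a combination of them with positive coefficients.

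\textit{The optimal strategies.} Define $\mu_d,\dots,\mu_1$ in turn, writing $s_l=\sum_{i>l}\mu_ic_i$:
\begin{gather*}
\mu_d=1,\qquad \mu_l=s_l\quad(3\leq l<d),\\
\mu_2=s_2-\mu_3(c_2+1-N),\qquad \mu_1=s_1-\mu_2(c_1-1-N).
\end{gather*}
The last two equations can be written as
\begin{align}
\mu_2&=\mu_3\,(N-1-(c_2-c_3))+s_3,\label{mu2}\\
\mu_1&=\mu_2\,(N+1-(c_1-c_2))+\mu_3c_3+s_3.\label{mu1}
\end{align}
So $\mu_l\geq(N/2)\mu_{l+1}>0$ for all $l<d$. Hence $y_l=\mu_1-\sum_{i=2}^l\mu_i$ is positive, and
\[
y\cdot x=f(X):=\mu_1X_1-\sum_{i\geq2}\mu_iX_i .
\]
The definition of $\mu$ gives $f(Q^l)=f(c)$ for every $l$.

Let $X\neq c$ be feasible and first differ from $c$ at index $l$. If $l\geq3$, then $f(X)-f(c)\leq-\mu_l+s_l\leq0$. If $l=2$, then $X_2\geq c_2+1$, so $X_3\geq c_2+1-N$ by (\ref{caps}), and $f(X)\leq f(Q^2)$. If $l=1$, then (\ref{caps}) gives $f(X)\leq(\mu_1-\mu_2)X_1+\mu_2N\leq f(Q^1)$. Thus both parts of Lemma \ref{cert} apply. Any optimal strategy at this budget determines $y$ up to scale. Since $\mu_d=1$, it determines $\mu$.

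It remains to see that $\mu$ determines $c$. The equations $\mu_l=s_l$ give $c_d,\dots,c_4$ in turn, and hence $s_3$ (which is $0$ if $d=3$). Then (\ref{mu2}) gives $c_2-c_3$, and (\ref{mu1}) gives $\mu_3c_3-\mu_2(c_1-c_2)$. Admissible values of $c_3$ differ by less than $N/2\leq\mu_2/\mu_3$, so this number determines both $c_3$ and the integer $c_1-c_2$. Therefore no strategy is optimal at the budgets of two admissible vectors.
\end{proof}

\subsection{The game with unrestricted search times}

In this subsection all capture probabilities are $1$. We first show that one extra location turns different values into different strategies.

\begin{lemma}\label{gadget}
Let a terrain with all $p_i=1$ have total search time $T$ and value function $W$. Add a location with search time $T$ and capture probability $1$. Then $R_0$ for the new terrain is at least the number of values that $W$ takes on $[0,T)$.
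\end{lemma}

\begin{proof}
Let $0\leq\kappa<T$. The strategy $h_i=t_i/T$ shows that
\begin{equation}\label{W}
W(\kappa)\leq\kappa/T<1 .
\end{equation}
With budget $T+\kappa$ the searcher can inspect all the old locations, or the new one together with old ones of total time at most $\kappa$. If the hider puts probability $z$ on the old locations and spreads it optimally, he concedes $\max(z,\,1-z+zW(\kappa))$. This has the unique minimizer $z=1/(2-W(\kappa))$.
\end{proof}

To make $W$ take many values we choose the search times at random. Let $g$ be a standard Gaussian vector in $\mathbb{R}^m$. For an interval $I$ put $S=\{x\in\{-1,1\}^m:g\cdot x\in I\}$. Call $I$ \textit{good} if the orthogonal projection of the convex hull of $S$ onto $g^\perp$ contains the ball of $g^\perp$ with centre $0$ and radius $1/(8\sqrt m)$.

\begin{lemma}\label{good}
There are constants $0<c\leq1/16$ and $C\geq1$ such that, for large $m$, each interval $I\subset(0,c]$ of length $\delta=Cm^{5/2}2^{-m}$ is good with probability at least $3/4$.
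\end{lemma}

\begin{proof}
All implied constants below are absolute. Put
\[
\nu=|S|,\qquad \mu=\E\nu,\qquad \Sigma=\sum_{x\in S}x,\qquad Q=\sum_{x\in S}(xx^\top-\mathrm{Id}).
\]
The density of $g\cdot x$ exceeds $1/(3\sqrt m)$ on $I$, so $\mu\geq Cm^2/3$.

For two sign vectors let $\rho=x\cdot x'/m$. If $|\rho|<1$, put $K(\rho)=\Pr(x,x'\in S)/\Pr(x\in S)^2$, and put $K(\pm1)=0$. By the formula for the bivariate normal density, $K(\rho)$ for $|\rho|<1$ is a weighted average, over $z,z'\in[0,c/\sqrt m]$, of
\[
(1-\rho^2)^{-1/2}\exp\Big(\frac{2\rho zz'-\rho^2(z^2+z'^2)}{2(1-\rho^2)}\Big).
\]
The exponent has absolute value at most $2c^2|\rho|/(m(1-\rho^2))$, and $1-\rho^2\geq2/m$. So for all possible $\rho$,
\[
K(\rho)=1+\rho^2/2+O\big(\rho^4+c^2|\rho|/m+\sqrt m\;\mathbf{1}_{|\rho|>1/2}\big).
\]
Since $x$ and $-x$ are never both in $S$, any function $f$ satisfies
\[
\E\sum_{x,x'\in S}f(x\cdot x'/m)=\mu f(1)+\mu^2\,\E[f(\rho)K(\rho)],
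\]
where on the right $\rho$ is the mean of $m$ independent uniform signs. Its odd moments vanish, $\E\rho^2=1/m$ and $\E\rho^4=(3m-2)/m^3$. Also $\E|\rho|^j=O(m^{-j/2})$ for $j\leq6$, and $\Pr(|\rho|>1/2)\leq2e^{-m/8}$. Taking $f=1$, $f=m^2\rho$ and $f=m^2\rho^2-m$ gives
\begin{align*}
\operatorname{Var}\nu&\leq\mu+O(\mu^2/m),\\
m\,\E|\Sigma|^2&\leq\mu m^2+\mu^2\,O(c^2+m^{-1/2}),\\
\E\|Q\|^2&\leq\mu m^2+\mu^2\,(1+O(m^{-1/2})),
\end{align*}
where $\|Q\|$ is the Frobenius norm. In the last line we used $\E f=0$ and $\E[f\rho^2/2]=1-1/m$.

The term $\mu^2$ in that line comes from the direction $\gamma=g/|g|$. Indeed, let $g_x$ be the component of $g$ orthogonal to $x$. It is independent of $g\cdot x$, and $\E|g_x|^{-2}=1/(m-3)$. For $x\in S$ we have $(\gamma\cdot x)^2\leq|g_x|^{-2}$. Hence $\E[-\gamma^\top Q\gamma]\geq\mu(1-1/(m-3))$. By Jensen's inequality, the nonnegative variable $\Delta=\|Q\|^2-(\gamma^\top Q\gamma)^2$ has
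\[
\E\Delta\leq\mu m^2+O(\mu^2m^{-1/2}).
\]
The inequalities of Chebyshev and Markov now show that
\[
\nu\geq\mu/2,\qquad m|\Sigma|^2\leq\mu^2/256,\qquad \Delta\leq\mu^2/16,
\]
except with probability $O(1/C+c^2+m^{-1/2})$. Choose $C$ and $c$ to make this at most $1/4$ for large $m$.

Suppose the three inequalities hold, and let $u\perp g$ be a unit vector. Computing $\|Q\|$ in an orthonormal basis containing $u$ and $\gamma$ gives $(u^\top Qu)^2\leq\Delta$. So the average of $(u\cdot x)^2$ over $S$ is at least $1-\sqrt\Delta/\nu\geq1/2$. As $|u\cdot x|\leq\sqrt m$, the average of $|u\cdot x|$ is at least $1/(2\sqrt m)$. The average of $u\cdot x$ is at least $-|\Sigma|/\nu\geq-1/(8\sqrt m)$. So its positive part has average at least $3/(16\sqrt m)$, and some $x\in S$ has $u\cdot x>1/(8\sqrt m)$. Since $u$ was arbitrary, $I$ is good by the separation theorem.
\end{proof}

\begin{theorem}\label{exp}
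There are terrains with $n$ locations, integer search times and all capture probabilities equal to $1$, for which $R_0=\Omega(2^n/n^{5/2})$.
\end{theorem}

\begin{proof}
Let $m=n-1$ be large. Place $\lfloor c/\delta\rfloor=\Omega(2^n/n^{5/2})$ disjoint intervals $(z-\delta,z]$ in $(0,c]$. By Lemma \ref{good} and Markov's inequality, with probability at least $1/2$ at least half of them are good. Put $t_i=|g_i|$ and $T=\sum t_i$. With probability tending to $1$ we have $T\geq m/2$, and almost surely the subset sums of $t$ are distinct. Fix a $g$ with these three properties, and let $e$ be its vector of signs, so that $g\cdot e=T$.

Let $I=(z-\delta,z]$ be good. The convex hull of $S$ contains points of the forms $s_0g$ and $e/(8m)+s_1g$. Their inner products with $g$ lie in $(0,c]$, and $T/(8m)\geq c$, so $s_0>0\geq s_1$. Hence the hull contains a point $\lambda e$, and $\lambda T\in I$.

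Let the searcher draw $x\in S$ with mean $\lambda e$ and inspect $\{i:x_i=e_i\}$. This takes time $(T+g\cdot x)/2\leq(T+z)/2$, and each location is inspected with probability $(1+\lambda)/2$. With (\ref{W}) we obtain
\[
W\Big(\frac{T+z}2\Big)\geq\frac{1+\lambda}2>\frac{T+z-\delta}{2T}\geq W\Big(\frac{T+z-\delta}2\Big).
\]
So each good interval gives a strict increase of $W$ on $[0,T)$. The values of $W$ depend only on the order of the subset sums. We may therefore move the $t_i$ to nearby rationals and scale them to integers. Lemma \ref{gadget} completes the proof.
\end{proof}

\section{Repertoires of Nearly Optimal Strategies}

Many of the strategies counted above differ very little from each other. We now let the hider accept a small loss, and find that the number of locations ceases to matter.

\subsection{A repertoire for every terrain}

\begin{theorem}\label{upper}
For every terrain and every $\eps>0$,
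\[
R_\eps\leq4+\frac{\ln(2+2/\eps)}{\ln(1+\eps)} .
\]
The right side is $(1+o(1))\,\eps^{-1}\ln\eps^{-1}$ as $\eps\to0$.
\end{theorem}

\begin{proof}
Put $t^*=\max t_i$, $p_*=\min p_i$, $S=\sum t_i/p_i$ and $F(k)=\min(p_*,k/S)$. The strategy $h_i=t_i/(p_iS)$ concedes at most $k/S$, and hiding where $p_i$ is least concedes at most $p_*$. So one of these two strategies concedes at most $F(k)$.

For a bound in the other direction we use the usual rounding of a fractional knapsack. The vector $(F(k)/p_i)_i$ lies in the polytope $\{z\in[0,1]^n:t\cdot z\leq k\}$, so it is the mean of a random vertex. A vertex equals $1$ on a feasible set $A$ and is fractional on a set $A'$ with at most one element. The searcher may inspect $A\cup A'$ if he has extra time $t^*$. If $k\geq t^*$, he may instead toss a coin between $A$ and $A'$. Hence
\[
V(k+t^*)\geq F(k)\quad(k\geq0),\qquad V(k)\geq F(k)/2\quad(k\geq t^*).
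\]

Let $K=(1+1/\eps)t^*$. For $k\geq K$ we have $F(k)\leq(1+\eps)F(k-t^*)\leq(1+\eps)V(k)$, so the two strategies above suffice. For $k<t^*$ a third strategy, hiding at a slowest location, concedes nothing. Between these ranges,
\[
V(K)\leq F(K)\leq(1+1/\eps)F(t^*)\leq(2+2/\eps)V(t^*).
\]
Group the budgets in $[t^*,K]$ by the integer part of $\log_{1+\eps}(V(k)/V(t^*))$. In each group take a budget with the most feasible sets. A strategy optimal there is $\eps$-optimal throughout the group. There are at most $1+\log_{1+\eps}(2+2/\eps)$ groups.
\end{proof}

\subsection{A matching example}\label{lowersec}

One might hope to remove the logarithm. When about $j$ locations can be searched, the two basic strategies lose a fraction of order $1/j$. The proof above spends about $1/(\eps j)$ strategies on correcting this, and the logarithm is the sum over $j$. It would disappear if the same corrections could be reused for different $j$. We show that they cannot be, because a nearly optimal strategy reveals $j$.

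\begin{theorem}\label{lower}
For $0<\eps\leq1/192$ there is a terrain with $O(\eps^{-4/3})$ locations and all capture probabilities equal to $1$ for which
\[
R_\eps\geq\frac1{192\,\eps}\,\ln\frac1{192\,\eps}.
\]
Its search times are integers, and the ratio of the largest to the smallest can be made arbitrarily close to $1$.
\end{theorem}

We first describe the terrain. Let $J=\lfloor(3\eps)^{-1/3}\rfloor\geq4$. Let $M$ be the least multiple of $4J$ with $M\geq1/\eps$, and let $L\geq JM$ be any integer. For each $s=1,\dots,M$ there are $J$ locations of type $s$, with search time $L+s$. We use the budgets
\[
k(j,r)=jL+j(r+1)/2,
\]
where $j\leq J$ is a positive multiple of $4$ and $r$ is an integer with $M/4\leq r\leq M/2$. At this budget every set of $j-1$ locations is feasible, and no set of $j+1$ is. A set of $j$ locations is feasible exactly when its types add up to at most $j(r+1)/2$.

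For a hiding distribution $h$, let $H_s$ be the total probability of type $s$. Put $\ell=M/(4J)$. Let $\alpha(h)$ be the average of $H_s$ over $s>M/2$, and let $\beta(h)$ be its average over $s\leq\ell$. These two statistics do not refer to the budget.

\begin{lemma}\label{rigid}
Let $h$ be $\eps$-optimal at $k(j,r)$, and put $\theta=\theta(j,r)=(1+\eps)/(M-r/j)$. Then
\begin{gather}
(1-2\eps)\,\theta\leq\alpha(h)\leq\theta,\label{A}\\
\frac2{j+2}-5J\eps\ \leq\ 1-\frac{\beta(h)}{\alpha(h)}\ \leq\ \frac2j+5J\eps.\label{B}
\end{gather}
\end{lemma}

\begin{proof}
We begin by bounding the value. Give each location of type $s$ the weight
\[
w_s=1-\frac{\max(0,\,2r+1-2s)}{jr}\in(0,1].
\]
Then $\sum_sw_s=M-r/j$. Over a feasible set of $j$ locations, the numbers $2r+1-2s$ add up to at least $jr$. So every feasible set has weight at most $j-1$. Hiding in proportion to the weights gives $V\leq(j-1)/(J(M-r/j))$, and therefore
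\[
U(h,k(j,r))\leq(j-1)\theta/J .
\]

Define $g_s$ by $H_s=\theta(1-g_s)$. The searcher can realize any list of at most $j$ types, with repetitions, by choosing distinct locations uniformly within each type. Each entry $s$ of the list then earns $H_s/J$ on average. The list of $j-1$ copies of $s$ shows that $g_s\geq0$, and clearly $g_s\leq1$. Lists of length $j$ show that
\begin{equation}\label{list}
g_{s_1}+\dots+g_{s_j}\geq1\quad\text{whenever}\quad s_1+\dots+s_j\leq j(r+1)/2 .
\end{equation}
Since the $H_s$ add up to $1$, we also have
\begin{equation}\label{total}
\sum_sg_s=M-\frac{M-r/j}{1+\eps}\leq\frac rj+\eps M .
\end{equation}

Apply (\ref{list}) to $j/2$ copies each of $s$ and $r+1-s$. This gives
\begin{equation}\label{pair}
g_s+g_{r+1-s}\geq2/j\qquad(1\leq s\leq r).
\end{equation}
Hence $\sum_{s\leq r}g_s\geq r/j$, and by (\ref{total}),
\begin{equation}\label{tail}
\sum_{s>r}g_s\leq\eps M .
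\end{equation}
So the average $\bar g$ of $g_s$ over $s>M/2$ lies in $[0,2\eps]$. As $\alpha(h)=\theta(1-\bar g)$, this proves (\ref{A}).

Let $\gamma$ be the average of $g_s$ over $s\leq\ell$, and note that $j\ell\leq M/4\leq r$. By (\ref{pair}), the types with $\ell<s\leq r-\ell$ contribute at least $(r-2\ell)/j$ to the sum in (\ref{total}). So $\ell\gamma\leq2\ell/j+\eps M$, that is,
\[
\gamma\leq\frac2j+4J\eps .
\]
Next, for $s\leq\ell$, take $j/2+1$ copies of $s$ and $j/2-1$ copies of $r+s$. These add up to $js+jr/2-r\leq jr/2$. Thus (\ref{list}) applies, and it gives $g_s+g_{r+s}\geq2/(j+2)$. Averaging over $s\leq\ell$ and using (\ref{tail}), we obtain
\[
\gamma\geq\frac2{j+2}-4J\eps .
\]
Finally,
\[
1-\frac{\beta(h)}{\alpha(h)}=1-\frac{1-\gamma}{1-\bar g}=\gamma-\frac{\bar g\,(1-\gamma)}{1-\bar g}.
\]
This lies between $\gamma-3\eps$ and $\gamma$, which proves (\ref{B}).
\end{proof}

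\begin{proof}[Proof of Theorem \ref{lower}]
Say that $h$ \textit{serves} $(j,r)$ if it is $\eps$-optimal at $k(j,r)$. For multiples of four with $j<j'\leq J$,
\[
\frac2{j+2}-\frac2{j'}\geq\frac4{(j+2)(j+4)}>\frac4{J^2}>10J\eps ,
\]
because $J^3\eps\leq1/3$. So the intervals in (\ref{B}) are disjoint, and no strategy serves pairs with two different values of $j$.

Suppose $h$ serves $(j,r)$ and $(j,r')$, with $r<r'$. By (\ref{A}),
\[
1+\frac{r'-r}{jM}\leq\frac{\theta(j,r')}{\theta(j,r)}\leq\frac1{1-2\eps}\leq1+3\eps .
\]
So $h$ serves at most $3\eps jM+1\leq4\eps jM$ values of $r$. There are more than $M/4$ values to serve, so each $j$ needs at least $1/(16\eps j)$ strategies of its own. Writing $j=4i$ and adding gives
\[
R_\eps\geq\frac1{64\eps}\sum_{i=1}^{\lfloor J/4\rfloor}\frac1i\geq\frac1{64\eps}\ln\frac{J+1}4\geq\frac1{192\eps}\ln\frac1{192\eps}.
\]
There are $JM=O(\eps^{-4/3})$ locations. The ratio of any two search times is at most $1+M/L$, and $L$ may be as large as we please.
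\end{proof}

\section{Summary}

The two solution types of Gal and Casas do not survive unequal search times. With two types of location the hider may need $n+1$ strategies, and never more. With a fixed number $d\geq3$ of types he may need order $n^d$, and in general he may need $2^n$ up to a polynomial factor. If he accepts a relative loss $\eps$, the worst-case number is $\Theta(\eps^{-1}\log\eps^{-1})$.

Theorems \ref{exp} and \ref{lower} use equal capture probabilities, but their bounds persist when slower locations are strictly safer, which is the ordering in the first scenario of Alpern and Lee. For fixed $t$, both $U$ and $V$ are continuous in their arguments $h$ and $p$. By compactness, the condition $R_\eps\leq m$ is therefore closed in $p$. So a sufficiently small change in $p$ cannot reduce $R_\eps$.

Two gaps remain. We have not determined the best constant in front of $\eps^{-1}\ln\eps^{-1}$, and we do not know whether the factor $n^{5/2}$ in Theorem \ref{exp} can be removed.

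\end{document}
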